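# The Influence of a Single Sample in Iterated Empirical Risk Minimization, with Applications to Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the output of an iterated empirical risk minimization (ERM) moves when one sample is deleted, in the case where each stage makes hard decisions (query, prune, relabel) from the previous predictions on the same data. For smooth ERMs the known scale is $n^{-1/2}$. For Gaussian mixture data in the regime $n\asymp d$, we prove that every round of hard decisions takes the square root of this displacement. It is of order $n^{-1/4}$ after one round and $n^{-1/2^{t+1}}$ after $t$ rounds, and we determine the exact constants. We then let the number of rounds grow in margin-based active learning with a small linear budget, and find a sharp threshold at $\log_2\log n$ rounds. Below it, one sample has a vanishing effect. Above it, deleting one sample changes a constant fraction of the queries and moves the classifier by a constant.

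## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$ be samples, each carrying a discrete *state* $\sigma_{0,j}$ that records its label and its initial role in training. We consider the sequence of ERMs

$$\hat w_t=\arg\min_w\ \frac1n\sum_{j=1}^n\ell_t(\langle w,x_j\rangle,\sigma_{t,j})+\frac\lambda2\|w\|^2,\tag{1}$$

between which the states are updated by thresholding the current predictions:

$$\sigma_{t+1,j}=\pi_{t+1}(\langle\hat w_t,x_j\rangle,\sigma_{t,j}).\tag{2}$$

Several standard procedures take this form:

- In margin-based active learning, the state records whether the label has been queried.
- In data pruning and boosting, it records the current weight of the sample.
- In self-training, it records the current pseudo-label.

Cui and Lu [1] obtained the limiting test error of two-stage iterated ERM when the second loss depends smoothly on the first predictions. Their nested leave-one-out proof shows that deleting a sample moves both estimators by at most $n^{-1/2}\,\mathrm{polylog}(n)$, as for a single ERM [2]. Their applications, however, use indicator policies, and their test error formulas still match simulations there. This suggests a question: *what is the influence of one sample once the decisions are hard?*

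Precise influence asymptotics are known for a single M-estimator [3]. State evolution has been established for sequences of smooth convex problems [4] and for message passing with discontinuous denoisers [5]. The latter results give upper bounds on deviations, and do not determine the distance between two runs on neighboring datasets. To our knowledge, even the order of this distance was unknown for (1)–(2).

Our **main technical contribution** is its exact asymptotics. If $\delta_t$ is the displacement of $\hat w_t$ caused by the deletion, then

$$\delta_t^2=(K_t+o(1))\,\delta_{t-1}$$

for an explicit constant $K_t>0$. Informally, a displacement $\delta$ pushes about $n\delta$ samples across a threshold. Each of them moves the next estimator by about $n^{-1/2}$, in nearly orthogonal directions, for a total of $\sqrt\delta$.

An analogous square-root law is known from the mean-field theory of networks of binary neurons [6, 7], and noise sensitivity has been proved for deep sign networks with independent layers [8]. Here each step is an implicit optimization, and every step reuses the same data.

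**Instantiation for active learning —** Our **main findings** are:

- **Anomalous influence.** In the two-stage scheme of [1], deleting one initial sample changes order $\sqrt n$ queries and moves the classifier by order $n^{-1/4}$.
- **Invisibility in the test error.** The two classifiers disagree on order $n^{-1/4}$ of the test points, while their test errors differ by $o(n^{-1/4})$.
- **A threshold in the number of rounds.** With $T$ rounds and a small linear budget, the fraction of queries that change is of order $(1-\log_2\log n/T)_+$, up to a vanishing term.

Section 2 states the general result, and Section 3 treats active learning. The proofs are in the appendices.

## 2 High-dimensional asymptotics of the influence

### 2.1 Setting

**Data distribution —** We write $x_j=(s_j,z_j)\in\mathbb R^k\times\mathbb R^p$, with $k$ fixed, $p=d-k$ and $n/d\to\alpha\in(0,\infty)$. The pairs $(s_j,\sigma_{0,j})$ are i.i.d. with a fixed law, $s_j$ is sub-Gaussian, and $\sigma_{0,j}$ has finite support $\mathcal A_0$. The $z_j$ are i.i.d. $\mathcal N(0,I_p)$, independent of these pairs. This covers the Gaussian mixtures of [1] with finitely many labels: $s_j$ is the projection on the span of the teacher vector and the centroids.

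**Iterated ERMs —** We fix $\lambda>0$ and stages $t=0,\dots,T$. Stage-dependent regularizations can be absorbed in the losses. Each $\ell_t(\cdot,a)$ is convex, with a bounded and Lipschitz second derivative. We write $\partial$ for the derivative in the first argument.

For $a\in\mathcal A_{t-1}$, the policy $\pi_t(\cdot,a)$ is a step function with finitely many jumps, equal at each jump to one of the adjacent values. The range of $\pi_t$ is $\mathcal A_t$. A *cut* of $\pi_t$ is a pair $(a,\kappa)$ such that $\pi_t(\cdot,a)$ jumps at $\kappa$, from a state $a^-$ to a state $a^+$. We set

$$J_{a,\kappa}(r)=\partial\ell_t(r,a^+)-\partial\ell_t(r,a^-).$$

The following assumption says that the first fit is not trivial and that the decisions affect the gradients.

**(H)** We have $\partial\ell_0(0,a)\ne0$ for some $a\in\mathcal A_0$. For each $t\ge1$ and $b\in\mathbb R$, there is a cut of $\pi_t$ such that $J_{a,\kappa}$ has finitely many zeros and $J_{a,\kappa}(b\kappa)\neq0$.

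**Deletion —** Let $I\subset[n]$ be deterministic, with $1\le|I|\le n^{1-c}$ for some fixed $c>0$. The *second run*, denoted by primes, is (1)–(2) with the samples of $I$ held in an extra state of zero loss. We define

$$\delta_t=\|\hat w_t'-\hat w_t\|,\qquad \varrho=\frac1{|I|}\sum_{i\in I}\partial\ell_0(\langle\hat w_0,x_i\rangle,\sigma_{0,i})^2 .$$

### 2.2 Precise asymptotics

The constants are expressed through a one-sample recursion. Its parameter $\theta=(M,A,\Lambda)$ consists of $M\in\mathbb R^{k\times(T+1)}$, with columns $M_t$, and two lower triangular matrices $A,\Lambda$ of size $T+1$ with positive diagonals. Given $(s,\sigma_0)$ and independent standard Gaussians $g_0,\dots,g_T$, set

$$\begin{aligned}\omega_t&=M_t^\top s+\sum_{l\le t}A_{tl}g_l+\sum_{l<t}\Lambda_{tl}v_l,& u_t&=\mathrm{prox}_{\Lambda_{tt}\ell_t(\cdot,\sigma_t)}(\omega_t),\\ v_t&=-\partial\ell_t(u_t,\sigma_t),&\sigma_{t+1}&=\pi_{t+1}(u_t,\sigma_t).\end{aligned}\tag{3}$$

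The self-consistent equations are

$$\lambda M=\mathbb E[sv^\top],\qquad\lambda AA^\top=\mathbb E[(u-M^\top s)v^\top],\qquad AA^\top=\alpha\,\Lambda\,\mathbb E[vv^\top]\Lambda^\top.\tag{4}$$

They have a unique solution (Proposition C.2). At this solution, let $V_t=\Lambda_{tt}$, $h_t=\partial^2\ell_t(u_t,\sigma_t)$, and

$$\mathsf v_t(\omega,a)=-\partial\ell_t\big(\mathrm{prox}_{V_t\ell_t(\cdot,a)}(\omega),a\big).$$

For a cut $(a,\kappa)$ of $\pi_t$, let $p_{t-1}(\kappa,a)$ be the density of $(u_{t-1},\sigma_{t-1})$ at $(\kappa,a)$. Let $\mathbb E_{a,\kappa}$ be the expectation conditional on this value. Define

$$\Gamma_t=\left(\frac1{\alpha V_t^2}-\mathbb E\frac{h_t^2}{(1+V_th_t)^2}\right)^{-1},\qquad\Phi_t(a,\kappa)=\sqrt{\frac2\pi}\,\frac{p_{t-1}(\kappa,a)}{1+V_{t-1}\partial^2\ell_{t-1}(\kappa,a)},$$

and, summing over the cuts of $\pi_t$,

$$\Phi_t=\sum_{(a,\kappa)}\Phi_t(a,\kappa),\qquad K_t=\Gamma_t\sum_{(a,\kappa)}\Phi_t(a,\kappa)\,\mathbb E_{a,\kappa}\Big[\big(\mathsf v_t(\omega_t,a^+)-\mathsf v_t(\omega_t,a^-)\big)^2\Big].$$

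**Theorem 2.1.** *Under (H), the constants $\Gamma_t,\Phi_t,K_t$ are positive and finite. For every fixed $\varrho_0>0$, the following hold in probability on the event $\{\varrho\ge\varrho_0\}$.*

1. *$\delta_0^2=(\Gamma_0+o(1))\varrho|I|/n$, and $\delta_t^2=(K_t+o(1))\delta_{t-1}$ for $1\le t\le T$. Hence*
$$\delta_t=(1+o(1))\,K_t^{1/2}K_{t-1}^{1/4}\cdots K_1^{1/2^t}\left(\frac{\Gamma_0\,\varrho\,|I|}{n}\right)^{1/2^{t+1}}.$$
2. *For $t\ge1$, the number of samples with $\sigma_{t,j}\ne\sigma'_{t,j}$ is $(\Phi_t+o(1))\,n\delta_{t-1}$.*
3. *The unit vector $(\hat w'_t-\hat w_t)/\delta_t$ has vanishing projection on the span of $\mathbb R^k\times\{0\}$, of $\hat w_0,\dots,\hat w_T$, and of $\hat w'_0,\dots,\hat w'_{t-1}$.*

*Moreover, $\varrho$ converges in law to $v_0^2$ if $|I|=1$, and in probability to $\mathbb E v_0^2$ if $|I|\to\infty$.*

For $t=0$ and $|I|=1$, this is the usual leave-one-out formula [2, 3]. For $t\ge1$, it shows that the $n^{-1/2}\,\mathrm{polylog}(n)$ stability estimate of [1] does not extend to hard policies. A correction of that size, such as a Newton step with the decisions frozen, captures a vanishing fraction of the true displacement. There is no conflict with the test error formulas of [1].

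The difficulty is that only about $\sqrt n$ samples change state in the first round, and they must be counted to leading order. We compare the two runs with a system of independent samples through a Kac–Rice integral. This approach to ERM comes from [9, 10], where the bounds hold up to a factor $e^{o(n)}$. Lemma B.1 loses only a polynomial factor, which is accurate enough for the count.

### 2.3 Special cases

With the logistic loss, $J_{a,\kappa}$ never vanishes when the decision is to select, prune or reweight a sample. With hard pseudo-labels it is a nonzero constant, for both the logistic and square losses. With the square loss and a policy $\mathbb 1_{|u|<\kappa}$ or $\mathbb 1_{|u|>\kappa}$, it equals $\pm(r-y)$ with $y=\pm1$, and cannot vanish at both $b\kappa$ and $-b\kappa$. Thus (H) holds in all these cases.

## 3 Applications to active learning

### 3.1 Setting

As in [1], let $x_j\sim\mathcal N(0,I_d)$ and $y_j=\mathrm{sign}\langle\beta,x_j\rangle$. A set $S_0$ containing a fraction $\psi\in(0,1)$ of the samples is labeled initially. The estimator $\hat w_t$ is fitted on $S_t$, and $S_{t+1}$ is obtained by adding the samples that have a small margin under $\hat w_t$. The second run deletes one sample of $S_0$.

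### 3.2 Related works

Margin-based selection has been studied through its label complexity [11], its test error in high dimensions [1, 12, 13], and its optimal online schedules [14]. These works concern the accuracy of one run. The work [3] relates the margin of a sample to its influence on a single fit. We study the influence that a sample exerts through the later queries.

### 3.3 Two stages

Take the square loss and the policy $\mathbb 1_{|u|<\kappa}$, with $S_0$ drawn by independent coin flips. This is the main example of [1]. Let $q_0=\lim\|\hat w_0\|^2$, and let $\gamma_{\rm tot}$ be the limiting labeled fraction. The constants become

$$\Phi_1=\frac{2(1-\psi)}{\pi\sqrt{q_0}}\,e^{-\kappa^2/2q_0},\qquad K_1=\Phi_1\,\frac{\mathbb E[(y-\omega_1)^2\mid u_0=\kappa,\ \text{initially unlabeled}]}{(1+V_1)^2/(\alpha V_1^2)-\gamma_{\rm tot}}.$$

By Theorem 2.1, about $\Phi_1\sqrt{\Gamma_0\varrho n}$ queries change, and $\delta_1\sim K_1^{1/2}(\Gamma_0\varrho/n)^{1/4}$.

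Two linear classifiers disagree on a test point with probability equal to their angle divided by $\pi$. By part 3 of the theorem, the two runs disagree with probability $(1+o(1))\delta_1/(\pi\|\hat w_1\|)$, while their test errors differ by $o(\delta_1)$.

### 3.4 A threshold in the number of rounds

The quantity $n^{-1/2^{t+1}}$ is of order one when $t\approx\log_2\log n$. Theorem 2.1 requires $T$ to be fixed, so this regime needs a separate argument.

We use the logistic loss, $S_0=\{1,\dots,\lfloor\psi n\rfloor\}$ and $S_0'=S_0\setminus\{1\}$. An active budget $\gamma$ is spread over $T$ rounds. The band $\mathsf B(w)=\{x:|\langle w,x\rangle|\le\kappa\|w\|\}$ is given Gaussian mass $\tau=\gamma/T$, and

$$S_{t+1}=S_t\cup\{j\notin S_0:\ x_j\in\mathsf B(\hat w_t)\}.$$

The sets $S'_t$ are built in the same way from the same pool.

**Theorem 3.1.** *There are $\gamma_0,c,C>0$, depending only on $\alpha,\psi,\lambda$, with the following property. Fix $\gamma\in(0,\gamma_0]$ and let $1\le T\le n/\log^2n$. With probability tending to one, for all $1\le t\le T$, both $\delta_t^2$ and $|S_t\triangle S'_t|/n$ lie in $[c\Sigma_t,C\Sigma_t]$, where*

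$$\Sigma_t=\sum_{r=0}^{t-1}\min\Big\{\delta_0^{\,2^{-r}},\ \frac\gamma T\Big\}.$$

*Moreover, in probability,*

$$\Sigma_T=\gamma\Big(1-\frac{\log_2\log n}{T}\Big)_++o(1).$$

Thus $\delta_T\to0$ if and only if $\limsup T/\log_2\log n\le1$. Each run makes order $\gamma n$ queries. With $(1+\epsilon)\log_2\log n$ rounds, a constant fraction of them therefore depends on the presence of one given sample. Exact retraining after its deletion then requires a linear number of new labels (see the lower bound in Appendix E).

## 4 Conclusions

Each round of hard decisions takes the square root of the influence of a sample. In margin-based active learning, this makes one sample matter macroscopically after $\log_2\log n$ rounds. Our exact constants are proved for a fixed number of stages. For a growing number, our bounds match up to constant factors and require a small active budget. Removing that restriction, and treating non-Gaussian data, remain open.

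## A Notations and preliminary bounds

On $\mathbb R^n$ we use $\langle a,b\rangle_n=a^\top b/n$ and its norm $\|\cdot\|_n$. Products of vectors are entrywise. The constants $c,C$ do not depend on $n$, and $o(\cdot)$ is meant in probability.

A statement holds *w.h.p. on $\Omega$* if the probability that $\Omega$ occurs and the statement fails tends to zero. It holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than any power of $n$.

Let $X,Z$ have rows $x_j,z_j$, and let $\alpha_n=n/p$. We work on the event $\|X\|\le C_0\sqrt n$, whose probability tends to one. When discussing the data, $u_t=X\hat w_t$, $v_t=-\partial\ell_t(u_t,\sigma_t)$ and $h_t=\partial^2\ell_t(u_t,\sigma_t)$ are vectors in $\mathbb R^n$. In both runs, stationarity reads

$$\lambda\hat w_t=X^\top v_t/n.\tag{5}$$

Strong convexity gives $\|\hat w_t\|+\|u_t\|_n+\|v_t\|_n\le C$.

## B Comparison with independent samples

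A *list* is an initial segment, of length $\nu$, of the sequence $\hat w_0,\dots,\hat w_T,\hat w'_0,\dots,\hat w'_T$. Let $\mathbf W\in\mathbb R^{d\times\nu}$ collect its estimators, with first $k$ rows $M$ and remaining rows $\mathbf W^\perp$. Let $\mathbf U,\mathbf V\in\mathbb R^{n\times\nu}$ collect the corresponding vectors $u,v$. Take the Cholesky factorizations

$$Q=\mathbf W^{\perp\top}\mathbf W^\perp=AA^\top,\qquad P=\mathbf V^\top\mathbf V/n=BB^\top.$$

When both matrices are invertible, define $\Lambda=\alpha_n^{-1/2}AB^{-1}$ and the rows

$$\mathbf G_j=A^{-1}(\mathbf U_j-M^\top s_j-\Lambda\mathbf V_j).\tag{6}$$

Let $e_l$ and $f_l$ be the Gram–Schmidt bases of the columns of $\mathbf W^\perp$ and $\mathbf V$, the latter for $\langle\cdot,\cdot\rangle_n$. The columns of $\mathbf G$ are then

$$g_l=Ze_l-\alpha_n^{-1/2}f_l.\tag{7}$$

They do not change when the list is extended.

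We call $(s_j,\sigma_{0,j},\mathbf G_j)_{j\le n}$ the *array* of the list. In the *ideal array*, $\mathbf G$ is replaced by an independent standard Gaussian matrix. Let

$$\Omega=\{\|X\|\le C_0\sqrt n,\ P\succeq n^{-2}I\}.$$

**Lemma B.1.** *(i) W.h.p. on $\Omega$, $cP\preceq Q\preceq CP$.*

*(ii) Let $\mathcal G$ be a Borel set containing the ideal array w.o.p. Then, w.h.p. on $\Omega$, the array can be brought into $\mathcal G$ by moving each $\mathbf G_j$ by at most $n^{-10}$.*

*Proof.* We condition on $(s_j,\sigma_{0,j})_j$, and set $\epsilon=n^{-K}$ for a large constant $K$.

**Step 1: an integral bound.** For an arbitrary table of states $\sigma=(\sigma_{l,j})$ and an arbitrary $\mathbf W$, put $\mathbf U=X\mathbf W$ and $\mathbf V=-\partial\ell(\mathbf U,\sigma)$. Define $M,Q,P,\dots$ from these as above.

By strong convexity, $\nabla^\sigma(\mathbf W)=\lambda\mathbf W-X^\top\mathbf V/n$ is a diffeomorphism of $\mathbb R^{d\times\nu}$. Its Jacobian is $\prod_l\det H_l$, where $H_l=\lambda I+X^\top D_lX/n$ and $D_l$ is the diagonal matrix of second derivatives $D_{l,j}$. Let $\varphi_\epsilon$ denote the $\mathcal N(0,\epsilon^2I)$ density in any dimension. Then

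$$\int_{\|\nabla^\sigma(\mathbf W)\|_F\le n\epsilon}\varphi_\epsilon(\nabla^\sigma(\mathbf W))\prod_l\det H_l\;d\mathbf W\ge\frac12.$$

For the true table, every $\mathbf W$ in this domain is within $n\epsilon/\lambda$ of the true estimators.

Let $\mathcal E\subset\Omega$ be an event. Let $\mathcal E^*$ be a set of tuples $(M,Q,\mathbf U,\sigma)$ containing all those obtained on $\mathcal E$ from the true table and such a $\mathbf W$. We may assume that $M,Q,P,\mathbf U/\sqrt n$ are bounded on $\mathcal E^*$, and that $P\succeq n^{-2}I/2$ there. We obtain

$$\mathbb P(\mathcal E)\le2\sum_\sigma\int\mathbb E\Big[\mathbb 1_{\mathcal E^*}\mathbb 1_{\|X\|\le C_0\sqrt n}\;\varphi_\epsilon(\nabla^\sigma(\mathbf W))\prod_l\det H_l\Big]d\mathbf W.\tag{8}$$

**Step 2: the determinants.** Fix $\mathbf W$ with $\mathbf W^\perp$ of full rank, and put $r=p-\nu$. Let $O\in\mathbb R^{p\times r}$ be an orthonormal basis of the complement of its columns. The matrix $Y=ZO$ is standard Gaussian and independent of $\mathbf U$.

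Discarding the other $k+\nu$ directions, and using Fischer's inequality with $\|X\|\le C_0\sqrt n$, gives

$$\varphi_\epsilon(\nabla^\sigma)\le\epsilon^{-\nu(k+\nu)}\varphi_\epsilon(Y^\top\mathbf V/n),\qquad\det H_l\le C\det\tilde H_l,\qquad\tilde H_l=\lambda I+Y^\top D_lY/n.$$

We now drop the indicator on $\|X\|$ and condition on $\mathbf U$. Gaussian convolution gives $\mathbb E_Y\varphi_\epsilon(Y^\top\mathbf V/n)\le\det(2\pi P/n)^{-r/2}$. After tilting by this weight, the columns of $Y$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\preceq I$. Write $\tilde{\mathbb E}$ for the tilted expectation.

The gradient of $\log\det\tilde H_l$ in $Y$ is $2D_lY\tilde H_l^{-1}/n$. Its squared Frobenius norm is at most $4\|D_l\|\operatorname{tr}\tilde H_l^{-1}/n\le C$. Gaussian concentration and Jensen's inequality therefore give

$$\tilde{\mathbb E}\prod_l\det\tilde H_l\le C\prod_l\tilde{\mathbb E}\det\tilde H_l.$$

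By the Cauchy–Binet formula, $\tilde{\mathbb E}\det\tilde H_l$ is $r!/n^r$ times the coefficient of $z^r$ in $e^{n\lambda z}\det(I+z\Sigma^{1/2}D_l\Sigma^{1/2})$. All coefficients of this series are nonnegative. Hence, for any $z_l>0$,

$$\tilde{\mathbb E}\det\tilde H_l\le\frac{r!}{(nz_l)^r}\,e^{n\lambda z_l}\prod_j(1+z_lD_{l,j}).$$

The resulting bound depends on $\mathbf W^\perp$ only through $Q$. By the Wishart change of variables and Stirling's formula, $d\mathbf W^\perp$ becomes $n^{O(1)}(2\pi e/p)^{p\nu/2}(\det Q)^{(r-1)/2}dQ$. Collecting the factors in (8),

$$\mathbb P(\mathcal E)\le n^C\sum_\sigma\int\mathbb E[\mathbb 1_{\mathcal E^*}\mathcal W]\,dM\,dQ,\tag{9}$$

where the rows $\mathbf U_j\sim\mathcal N(M^\top s_j,Q)$ are independent and

$$\mathcal W=(e\alpha_n)^{-p\nu/2}\,\frac{(\det Q)^{(r-1)/2}}{(\det P)^{r/2}}\prod_l\Big[z_l^{-r}e^{n\lambda z_l}\prod_j(1+z_lD_{l,j})\Big].$$

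The $z_l$ may depend on $(M,Q,\mathbf U,\sigma)$.

**Step 3: proof of (i).** The bound $Q\preceq CP$ follows from (5). Take $z_l=1$ and $\mathcal E=\Omega\cap\{\det Q\le c_0\det P\}$. We can require $\det Q\le2c_0\det P$ on $\mathcal E^*$. There are at most $C^n$ tables, so (9) is at most $C^n(2c_0)^{(r-1)/2}$, which vanishes for small $c_0$. Finally, $Q\preceq CP$ and $\det Q>c_0\det P$ imply $Q\succeq cP$.

**Step 4: proof of (ii).** Let $\mathcal E$ be the event that $\Omega$ and (i) hold but the conclusion of (ii) fails. On $\mathcal E^*$ we can require (i), with relaxed constants, and the approximate stationarity condition

$$\frac1n\sum_j\mathbf V_j(\mathbf U_j-M^\top s_j)^\top=\lambda Q+O(n\epsilon).$$

Choose $z_l=\Lambda_{ll}$. Since $\prod_lz_l=\alpha_n^{-\nu/2}(\det Q/\det P)^{1/2}$, we get

$$\mathcal W\le n^Ce^{-p\nu/2+n\lambda\operatorname{tr}\Lambda}\prod_{l,j}(1+\Lambda_{ll}D_{l,j}).$$

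Expanding (6) and using approximate stationarity gives

$$\sum_j\|\mathbf G_j\|^2=\sum_j\|A^{-1}(\mathbf U_j-M^\top s_j)\|^2-2n\lambda\operatorname{tr}\Lambda+p\nu+o(1).$$

The exponential factors match. Thus $\mathcal W$ times the density of $\mathbf U$ is at most

$$n^C\prod_j\Big[\varphi_1(\mathbf G_j)\,\frac{\prod_l(1+\Lambda_{ll}D_{l,j})}{\det A}\Big].\tag{10}$$

Partition the values of $B$ into polynomially many cells of diameter $\epsilon$. In $\Lambda$ and $\mathbf G$, replace $B$ by a fixed point of its cell. On $\mathcal E^*$, all quantities have Lipschitz constants in $B$ bounded by a power of $n$ that does not depend on $K$. For large $K$, the replacement therefore changes (10) by a bounded factor. We can also require on $\mathcal E^*$ that:

- the modified array lies outside $\mathcal G$;
- the states of each sample $j$ are *admissible*, meaning that the policies produce them from some vector within $n^2\epsilon$ of $\mathbf U_j$.

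For fixed $M,A$, cell and $\sigma$, the map $\mathbf U_j\mapsto\mathbf G_j$ is a triangular diffeomorphism. Its Jacobian is the fraction in (10). Changing variables and summing over $\sigma$, we get

$$\mathbb P(\mathcal E)\le n^C\sup_{M,A,\text{cell}}\mathbb E_{\rm ideal}\Big[\mathbb 1_{\mathcal G^c}\prod_j\mathcal N_j(\mathbf G_j)\Big].$$

Here $\mathcal N_j(g)\le C$ counts the state sequences that are admissible for their own preimage of $g$.

Suppose two admissible sequences first differ at index $l$. Their preimages agree before $l$, so one of these coordinates is within $n^2\epsilon$ of a threshold. Each coordinate of a preimage has derivative at least $c/n$ in the corresponding coordinate of $g$. Hence $\mathbb P(\mathcal N_j>1)\le Cn^3\epsilon$, and $\mathbb E\mathcal N_j^2\le1+1/n$.

Cauchy–Schwarz now gives $\mathbb P(\mathcal E)\le n^C\,\mathbb P_{\rm ideal}(\mathcal G^c)^{1/2}$. Averaging over $(s_j,\sigma_{0,j})_j$ concludes the proof. ∎

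## C Distribution of the predictions

Let $\hat\theta$ be the blocks of $(M,A,\Lambda)$ that belong to the first run. Write $\zeta_j=(s_j,\sigma_{0,j},\mathbf G_j)$ and $N_j=1+\|s_j\|+\|\mathbf G_j\|$.

By (6), the recursion (3) with parameter $\hat\theta$ and input $\zeta_j$ reproduces exactly the first-run predictions of sample $j$, and the states they determine. Let $\mathbb E_\theta$ denote expectation under (3) with an ideal input. Fix a compact set $\Theta$ of parameters with positive diagonals. On $\Theta$ we have $|u_t|+|v_t|\le CN$, and each $u_t$ has a bounded, positive conditional density given the past.

**Lemma C.1.** *Consider polynomially many functions $\phi(\zeta,u,\sigma)$ of the input and the first-run variables. Suppose they are bounded by $C(N+\|u\|)^C$, and $n$-Lipschitz in $(g,u)$ where $N+\|u\|\le\log^2n$. W.h.p. on $\Omega\cap\{\hat\theta\in\Theta\}$, we have $\max_jN_j\le\log n$, and each function satisfies*

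$$\Big|\frac1n\sum_j\phi(\zeta_j,u_{\cdot,j},\sigma_{\cdot,j})-\mathbb E_{\hat\theta}\phi\Big|\le n^{-1/10}\,\mathbb E_{\hat\theta}|\phi|+n^{-2/3}.$$

*Proof.* Take an $n^{-10}$-net of $\Theta$. Let $\mathcal G$ consist of the arrays with $\max_jN_j\le\frac12\log n$ such that, at every net point:

- (a) at most $\log n$ samples have a prediction within $n^{-8}$ of a threshold;
- (b) the stated inequality holds with half its right-hand side.

The ideal array lies in $\mathcal G$ w.o.p. For (a) this follows from the bounded densities. For (b) it follows from Bernstein's inequality, after truncation at $N\le\log n$.

Now move the parameter and the $\mathbf G_j$ by at most $n^{-10}$. Except for the samples in (a), the states are unchanged and the predictions move by at most $n^{-9}$. The averages thus change by $O(\mathrm{polylog}(n)/n)$, and so do the expectations, for the same reason. Apply Lemma B.1(ii). ∎

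**Proposition C.2.** *The system (4) has a unique solution $\theta^\star$. For the list $\hat w_0,\dots,\hat w_T$, w.h.p. $P\succeq cI$, and $\hat\theta\to\theta^\star$ in probability. Moreover,*

$$\frac1\alpha=\lambda V_t+\mathbb E\frac{V_th_t}{1+V_th_t}.\tag{11}$$

*Proof.* We use induction on the last stage $t$.

**Non-degeneracy.** Suppose $\|v_t-\sum_{l<t}b_lv_l\|_n\le\eta\le1$. By induction, $b$ is bounded. By (5), $\|u_t-\sum_{l<t}b_lu_l\|_n\le C\eta$. Therefore

$$\Big\|\partial\ell_t\Big(\sum_{l<t}b_lu_l,\sigma_t\Big)+\sum_{l<t}b_lv_l\Big\|_n\le C\eta.$$

By Lemma C.1 for the shorter list, the left side converges, uniformly in bounded $b$, to the corresponding $L^2$ norm under (3). This norm is continuous in $b$, so it suffices to show that it never vanishes. For $t=0$, this is the first part of (H).

For $t\ge1$, take the cut $(a,\kappa)$ that (H) provides for $b_{t-1}$. Condition on $(s,\sigma_0,g_0,\dots,g_{t-2})$, on the event $\sigma_{t-1}=a$, which has positive probability. As a function of $u_{t-1}$, the expression jumps at $\kappa$ by

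$$J_{a,\kappa}\Big(b_{t-1}\kappa+\sum_{l<t-1}b_lu_l\Big).$$

If $b_l=0$ for all $l<t-1$, this is nonzero by the choice of the cut. Otherwise its argument has a density, so it is nonzero almost surely. Since $u_{t-1}$ has a positive conditional density, the norm is positive. Hence $P\succeq cI$ w.h.p., and $Q\succeq cI$ by Lemma B.1(i).

**Convergence.** The parameter $\hat\theta$ now lies w.h.p. in a compact set $\Theta$. By (5) and the definition of $\Lambda$, it satisfies (4) exactly, with empirical averages and $\alpha_n$. The expectations in (4) are continuous in $\theta$, because ties with thresholds have probability zero. By Lemma C.1, (4) has a solution in $\Theta$, and $\hat\theta$ approaches the solution set.

**Uniqueness.** We use a monotonicity argument in the spirit of the Hilbert space lifting of [4]. At a solution, $f=\sqrt\alpha A^{-1}\Lambda v$ is the Gram–Schmidt basis of $v$ in $L^2$. Write

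$$u_t=m^\top\xi+b(g_t+\alpha^{-1/2}f_t),\qquad\xi=\big(s,(g_l+\alpha^{-1/2}f_l)_{l<t}\big),\qquad b=A_{tt}.$$

Put $\beta=\mathbb E[v_tf_t]=b/(\sqrt\alpha V_t)>0$. The first two equations of (4) give

$$\lambda m=\mathbb E[v_t\xi],\qquad\lambda b=\mathbb E[v_tg_t]+\alpha^{-1/2}\beta.\tag{12}$$

Take a second solution, marked by tildes and built on the same inputs. By induction it agrees with the first before stage $t$. Convexity of the loss and (12) give

$$0\ge\mathbb E[(v_t-\tilde v_t)(u_t-\tilde u_t)]=\lambda\|m-\tilde m\|^2+\lambda(b-\tilde b)^2+\alpha^{-1/2}(b\tilde\beta+\tilde b\beta)\big(1-\mathbb E[f_t\tilde f_t]\big).$$

So $m,b,f_t$ coincide for the two solutions, and then so do $u_t$, $v_t$ and $\Lambda$.

Finally, Stein's lemma gives $\mathbb E[v_tg_t]=-b\,\mathbb E[h_t/(1+V_th_t)]$. Inserting this in (12) yields (11). ∎

## D Proof of Theorem 2.1

By (11), $\Gamma_t^{-1}\ge\lambda/V_t>0$. The $\Phi_t(a,\kappa)$ are positive because the conditional densities are. The equality $\mathsf v_t(\omega,a^+)=\mathsf v_t(\omega,a^-)$ forces the two proximal points to coincide at a zero of $J_{a,\kappa}$. For a cut provided by (H), this happens for finitely many $\omega$. Since $\omega_t$ has a density under $\mathbb E_{a,\kappa}$, we get $K_t>0$.

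By exchangeability, the law of $\varrho$ is unchanged if $I$ is drawn uniformly at random. The claims on $\varrho$ then follow from the convergence of the empirical law and moments of $v_0$ (Appendix C). In particular $\varrho$ is tight, so we may work on $\{\varrho_0\le\varrho\le1/\varrho_0\}$.

Let $\varepsilon_t=(|I|/n)^{2^{-t-1}}$. Then $\varepsilon_t^2=\varepsilon_{t-1}$ and $n^{-1/2}\le\varepsilon_t\le n^{-c}$. Let $F_t$ be the set of samples whose states in the two runs first differ at stage $t$, so that $F_0=I$. We write $F_{<t}$ and $F_{\le t}$ for the unions. Let $e'_t,f'_t,g'_t$ be the vectors of (7) attached to $\hat w'_t$.

We prove the following by induction.

**$(\mathcal H_t)$** W.h.p., the list ending at $\hat w'_t$ satisfies $\Omega$, and $|F_t|\le Cn\varepsilon_t^2$. The quantities $\delta_t$, $\|v_t'-v_t\|_n$ and $\langle v'_t,f'_t\rangle_n$ are of order $\varepsilon_t$. Uniformly in $j\notin F_{\le t}$,

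$$\frac{u'_{t,j}-u_{t,j}}{\delta_t}=\frac{g'_{t,j}}{1+V_th_{t,j}}+o(N_j),\qquad f'_{t,j}=-\frac{\sqrt\alpha\,V_th_{t,j}\,g'_{t,j}}{1+V_th_{t,j}}+o(N_j).\tag{13}$$

### D.1 Threshold crossings

Put $\omega_{t,j}=u_{t,j}-V_tv_{t,j}$.

**Lemma D.1.** *Let $t\ge1$, and assume $\mathcal H_0,\dots,\mathcal H_{t-1}$. If $\Psi$ is continuous with at most quadratic growth in its first argument, then*

$$\frac1{n\delta_{t-1}}\sum_{j\in F_t}\Psi(\omega_{t,j},\sigma_{t,j},\sigma'_{t,j})\to\sum_{(a,\kappa)}\Phi_t(a,\kappa)\,\mathbb E_{a,\kappa}\frac{\Psi(\omega_t,a^-,a^+)+\Psi(\omega_t,a^+,a^-)}2.$$

*Proof.* Write $\varepsilon=\varepsilon_{t-1}$. By (13), a sample outside $F_{<t}$ moves by at most $C\varepsilon N_j=o(1)$, so it crosses at most one threshold. Fix a cut $(a,\kappa)$ and put $\chi_j=(\kappa-u_{t-1,j})/\varepsilon$. Let $\mathfrak m_n$ give mass $1/(n\varepsilon)$ to each point $(\chi_j,g'_{t-1,j},\omega_{t,j})$ with $\sigma_{t-1,j}=a$.

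Apply Lemma C.1 to a compactly supported Lipschitz function of this triple. The error is negligible, since $n^{-2/3}=o(\varepsilon)$. In the expectation, substitute $u_{t-1}=\kappa-\varepsilon\chi$, and use dominated convergence with $\hat\theta\to\theta^\star$. This shows that $\mathfrak m_n$ converges vaguely, in probability, to

$$p_{t-1}(\kappa,a)\,d\chi\otimes\mathcal N(0,1)\otimes\mathrm{Law}_{a,\kappa}(\omega_t).\tag{14}$$

Next we control the tails. Given the other inputs, $u_{t-1}$ is bi-Lipschitz in $g_{t-1}$. Integrating over $g_{t-1}$ first gives $\mathbb E_\theta[N^5/(1+\chi^2)]\le C\varepsilon$ on $\Theta$. By Lemma C.1,

$$\frac1{n\varepsilon}\sum_jN_j^3\,\mathbb 1\{|\chi_j|\le CN_j\}=O(1).$$

Crossing samples satisfy $|\chi_j|\le CN_j$. Among samples with this property, those with $N_j>R$ therefore contribute $O(1/R)$. The samples of $F_{<t}$ contribute $O(\varepsilon\,\mathrm{polylog}(n))$.

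For the remaining samples, (13) shows that an upward crossing is described, up to an $o(1)$ displacement of the boundary, by the wedge

$$0<\chi_j<\frac{\delta_{t-1}}\varepsilon\cdot\frac{g'_{t-1,j}}{1+V_{t-1}\partial^2\ell_{t-1}(\kappa,a)}.$$

Its boundary is null for (14). Its slope stays in a compact subset of $(0,\infty)$, and the wedges are monotone in the slope, so the convergence is uniform in it. Integrate (14) over the wedge, use $\mathbb E g_+=1/\sqrt{2\pi}$, and let $R\to\infty$. This gives the first term. Downward crossings give the second. ∎

### D.2 Response of the estimator

Assume $\mathcal H_l$ for all $l<t$. Write

$$\varepsilon=\varepsilon_t,\quad F=F_t,\quad D=\hat w'_t-\hat w_t,\quad\Delta=u'_t-u_t=XD,\quad E=v'_t-v_t.$$

By (5), $\lambda D=X^\top E/n$. Hence $\langle E,\Delta\rangle_n=\lambda\delta_t^2$, and also $\|\Delta\|_n\le C\delta_t$.

We call *earlier vectors* the first $k$ columns of $X$ and the vectors $g_l,f_l$ of the list preceding $\hat w'_t$. They have bounded $\|\cdot\|_n$ norms. By Proposition C.2 and (13), their entries outside $F_{<t}$ are $O(N_j)=O(\log n)$.

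**Step 1: the source term.** We have

$$E=\mathsf J-\bar h\Delta,\qquad\mathsf J_j=\partial\ell_t(u_{t,j},\sigma_{t,j})-\partial\ell_t(u_{t,j},\sigma'_{t,j}),\tag{15}$$

where $\bar h_j\in[0,C]$ is the average of $\partial^2\ell_t(\cdot,\sigma'_{t,j})$ between $u_{t,j}$ and $u'_{t,j}$. The vector $\mathsf J$ is supported on $F_{\le t}$, and

$$\|\mathsf J\mathbb 1_{F_{<t}}\|_n\le C\varepsilon^2\log n,\qquad|F|\le Cn\varepsilon^2,\qquad\|\mathsf J\mathbb 1_F\|_n\asymp\varepsilon.$$

The first bound follows from $|F_{<t}|\le Cn\varepsilon^4$. For $t=0$, the other two follow from the bounds on $\varrho$. For $t\ge1$, they follow from Lemma D.1 and (H), since on $F$

$$\mathsf J_j=\pm J_{a,\kappa}\big(\mathrm{prox}_{V_t\ell_t(\cdot,\sigma_{t,j})}(\omega_{t,j})\big).$$

In particular, every earlier vector has norm $o(1)$ on $F$.

**Step 2: orders of magnitude.** By (15), $\lambda\delta_t^2\le\langle\mathsf J,\Delta\rangle_n$. Thus $\delta_t\le C\varepsilon$ and $\|E\|_n\le C\varepsilon$.

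Using $E_j\Delta_j\le\mathsf J_j\Delta_j$ only outside $F$, we also get $\delta_t\le C\|E\mathbb 1_F\|_n+o(\varepsilon)$. Since $\|\mathsf J\mathbb 1_F\|_n\le\|E\mathbb 1_F\|_n+C\delta_t$, it follows that $\|E\mathbb 1_F\|_n\ge c\varepsilon$.

Decompose $E=\sum_l\beta_lf_l+\beta f'_t$, where the sum runs over the earlier $f_l$. This sum has norm $o(\varepsilon)$ on $F$, so $\beta\asymp\varepsilon$.

The vectors $v_0,\dots,v_T$ and $(v'_l-v_l)/\varepsilon_l$, $l\le t$, now have bounded norms and Gram–Schmidt pivots bounded below. Their Gram matrix is thus bounded below, which gives $P\succeq c\varepsilon_0^2I\succeq n^{-2}I$. So $\Omega$ holds for the extended list, and Lemmas B.1 and C.1 apply to it.

Let $\Pi$ be the projector on the span in part 3 of the theorem. Then $D=\Pi D+b\,e'_t$, where $b$ and $\beta$ are the last diagonal entries of $A$ and $B$. Lemma B.1(i) gives $b\asymp\beta$. Hence $\hat V=b/(\sqrt{\alpha_n}\,\beta)$ is of order one.

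**Step 3: orthogonality.** By (7),

$$\Delta=bg'_t+\hat VE+\xi,\qquad\xi=X\Pi D-\hat V\sum_l\beta_lf_l.\tag{16}$$

The vector $\xi$ is a combination of earlier vectors with coefficients $O(\varepsilon)$. Put $\bar\eta=\bar h/(1+\hat V\bar h)$. Combining (15) and (16) gives

$$E=-\bar\eta\,(bg'_t+\xi)+\frac{\mathsf J}{1+\hat V\bar h}.\tag{17}$$

We claim that every earlier vector $\phi$ satisfies

$$\langle E,\phi\rangle_n=-\langle\bar\eta\xi,\phi\rangle_n+o(\varepsilon).\tag{18}$$

The last term of (17) contributes $o(\varepsilon)$ by Step 1. It remains to show that $\langle\bar\eta g'_t,\phi\rangle_n=o(1)$.

The vector $g'_t$ has norm $o(1)$ on $F_{\le t}$. Outside this set, $|\bar h_j-h_{t,j}|\le C|\Delta_j|$. With $\eta=h_t/(1+\hat Vh_t)$, we therefore have

$$\|(\bar\eta-\eta)g'_t\|_n=o(1).\tag{19}$$

Outside $F_{\le t}$, the entry $\phi_j$ equals, up to $o(N_j)$, a fixed function of the sample's variables that does not involve $g'_{t,j}$. This uses Proposition C.2 for the first run and (13) for the second. For an ideal input, the product of this function with $\eta g'_t$ has mean zero. Lemma C.1, applied on a grid of values of $\hat V$, proves (18).

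Apply (18) to the $f_l$. Bessel's inequality gives $\sum_l\beta_l^2\le\|\bar\eta\xi\|_n^2+o(\varepsilon^2)$. Next apply (18) to $\xi$, and use the exact identity

$$\langle E,\xi\rangle_n=\lambda\|\Pi D\|^2-\hat V\sum_l\beta_l^2.$$

We obtain

$$\lambda\|\Pi D\|^2+\big\langle\bar\eta(1-\hat V\bar\eta)\xi,\xi\big\rangle_n\le o(\varepsilon^2).$$

Since $1-\hat V\bar\eta=(1+\hat V\bar h)^{-1}\ge c$, both $\|\Pi D\|$ and $\|\bar\eta\xi\|_n$ are $o(\varepsilon)$. Hence $\beta_l=o(\varepsilon)$, and all the coefficients of $\xi$ are $o(\varepsilon)$. This proves part 3, and shows that $b\sim\delta_t$ and $\beta\sim\|E\|_n$.

**Step 4: the constants.** By (7),

$$\lambda b=\langle E,Ze'_t\rangle_n=\langle E,g'_t\rangle_n+\alpha_n^{-1/2}\beta.$$

Evaluating the inner product with (17), (19) and Lemma C.1 gives

$$\frac1\alpha=\lambda\hat V+\mathbb E\frac{\hat Vh_t}{1+\hat Vh_t}+o(1),$$

where the expectation is over $h_t$ under (3). The right side has derivative at least $\lambda$ in $\hat V$, so $\hat V\to V_t$ by (11).

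Outside $F$, (17) gives $E=-b\eta g'_t$ up to an error of norm $o(\varepsilon)$. Therefore

$$\frac{b^2}{\alpha V_t^2}=\|E\mathbb 1_F\|_n^2+b^2\,\mathbb E\frac{h_t^2}{(1+V_th_t)^2}+o(\varepsilon^2),$$

that is,

$$\delta_t^2=(\Gamma_t+o(1))\,\|E\mathbb 1_F\|_n^2.\tag{20}$$

For $t=0$, we have $\|E\mathbb 1_F\|_n^2=\varrho|I|/n$. For $t\ge1$, (16) shows that on $F$ the vector $u'_t-V_tv'_t$ differs from $\omega_t$ by $o(\varepsilon)$ in norm. We also have $v'_t=\mathsf v_t(u'_t-V_tv'_t,\sigma'_t)$, and $\mathsf v_t$ is Lipschitz. Hence

$$\|E\mathbb 1_F\|_n^2=\frac1n\sum_{j\in F}\big(\mathsf v_t(\omega_{t,j},\sigma'_{t,j})-\mathsf v_t(\omega_{t,j},\sigma_{t,j})\big)^2+o(\varepsilon^2).$$

Lemma D.1 and (20) prove part 1. Lemma D.1 with $\Psi=1$ proves part 2, because $|F_{<t}|=o(n\delta_{t-1})$.

**Step 5: closing the induction.** For $j\notin F_{\le t}$, (15) and (16) give

$$(1+\hat V\bar h_j)\Delta_j=bg'_{t,j}+\xi_j,\qquad\xi_j=o(\varepsilon N_j).$$

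So $\Delta_j=O(\varepsilon\log n)$ and $\bar h_j=h_{t,j}+o(1)$, which proves the first half of (13). The second half follows from $\beta f'_{t,j}=-\bar h_j\Delta_j-\sum_l\beta_lf_{l,j}$. Thus $\mathcal H_t$ holds. ∎

## E Proof of Theorem 3.1

Here constants depend only on $\alpha,\psi,\lambda$, and $\gamma_0$ is small. Let $\mu$ be the standard Gaussian measure, $w_S$ the estimator fitted on $S$, and $\mathsf L(w)=\{x:|\langle w,x\rangle|\le\|w\|\}$. Note that $\kappa\asymp\tau$. Call $S$ *regular* if it consists of $S'_0$ and at most $6\gamma n$ other samples.

### E.1 Auxiliary lemmas

**Lemma E.1.** *W.h.p., all regular $S,S'$ satisfy $\|w_S\|\asymp1$ and*

$$\angle(w_S,w_{S'})^2\asymp\|w_S-w_{S'}\|^2\asymp\frac1n\sum_{j\in S\triangle S'}\partial\ell(\langle w_{S'},x_j\rangle,y_j)^2.$$

*In particular, these quantities are at most $C|S\triangle S'|/n$ and at least $\frac cn\#\{j\in S\setminus S':x_j\in\mathsf L(w_{S'})\}$.*

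*Proof.* Three facts hold w.h.p.

- We have $\|X^\top a\|^2\ge d\|a\|^2/4$ for all $a$ with at most $12\gamma n$ nonzero entries. This follows from the Gaussian bound on the smallest singular value and a union bound over supports.
- We have $\|\hat w'_0\|\asymp1$. Indeed, the Hessian of the risk has eigenvalues of order one, and its gradient at $0$ has a component along $\beta$ tending to $-\psi/\sqrt{2\pi}$.
- We have $\sum_{j\notin S'_0}\langle\hat w'_0,x_j\rangle^4\le Cn$, by independence.

Let $D=w_S-w_{S'}$ and $F=S\triangle S'$. Subtracting the stationarity conditions gives $\bar HD=X^\top\mathsf J/n$. Here $\lambda I\preceq\bar H\preceq CI$, and $\mathsf J$ is supported on $F$ with entries $\pm\partial\ell(\langle w_{S'},x_j\rangle,y_j)$. Thus $\|D\|\asymp\|\mathsf J\|_n$.

In particular, every regular fit is within $C\sqrt\gamma$ of $\hat w'_0$. With the fourth moment bound, this gives $\|(Xw_{S'})\mathbb 1_F\|_n\le C\gamma^{1/4}$. If $D^\perp$ is the part of $D$ orthogonal to $w_{S'}$, then

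$$\lambda\|D\|^2\le\langle\mathsf J,XD\rangle_n\le C\|D\|\big(\gamma^{1/4}\|D\|+\|D^\perp\|\big).$$

So $\|D^\perp\|\ge c\|D\|$, which gives the claim on the angle. ∎

**Lemma E.2.** *Let $\vartheta=\angle(w,w')\le1$ and $\phi=\angle(w,w'')\le1$. Let $(\mathcal D,m)$ be either $(\mathsf B(w),\tau)$ or $(\mathsf B(w)\setminus\mathsf B(w'),\vartheta\wedge\tau)$. Then*

$$\mu(\mathcal D)\asymp m,\qquad\mu(\mathcal D\cap\mathsf B(w''))\le Cm\tau/\phi,\qquad\mu(\mathcal D\setminus\mathsf L(w''))\le Cm\phi.$$

*Proof.* Write the three normalized projections as $\xi_1$, $\xi_1\cos\vartheta+\xi_2\sin\vartheta$ and $\xi_1\cos\phi+\xi_3\sin\phi$. The $\xi_i$ are standard Gaussians, and $\xi_1$ is independent of $(\xi_2,\xi_3)$.

Given $(\xi_2,\xi_3)$, the section of $\mathcal D$ in $\xi_1$ has length at most $Cm(1+|\xi_2|)$. If $\xi_2\ge1$, it contains $(\kappa-\min(\kappa,\vartheta/2),\kappa]$. This gives the first claim.

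On $\mathcal D\cap\mathsf B(w'')$ we have $|\xi_3|\le2\kappa/\sin\phi$. On $\mathcal D\setminus\mathsf L(w'')$ we have $|\xi_3|\ge1/(2\phi)$. Integrating the section bound over these events gives the other two claims. ∎

An *exploration* examines at most $2T$ bands in turn. Each band is chosen from the *history*, which consists of the samples of $S_0$ and the pool samples, with their labels, that lie in earlier bands.

**Lemma E.3.** *At any step of an exploration, let $\mathcal R$ be determined by the history and disjoint from the bands examined so far. W.o.p., the number of pool samples in $\mathcal R$ lies between $cn\mu(\mathcal R)-\log^{3/2}n$ and $4n\mu(\mathcal R)+\log^{3/2}n$.*

*Proof.* By induction on the steps, the undiscovered samples are i.i.d. given the history. Their law is $\mu$ conditioned on avoiding the examined bands, whose union has mass at most $2\gamma\le1/2$. The count is thus binomial, and Chernoff's inequality gives the upper bound.

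In particular, each band discovers at most $5n\tau$ samples. So at least $(1-\psi)n/2$ samples remain undiscovered, and Chernoff's inequality gives the lower bound. ∎

We apply Lemma E.3 to polynomially many sets, so all its conclusions hold together w.h.p. All the sets $S_t,S'_t$ are then regular, and all angles between the estimators are at most $C\sqrt\gamma$.

Since $x_1$ is independent of $\hat w'_0$, Lemma E.1 gives $n^{-2/3}\le\delta_0\le Cn^{-1/2}$ w.h.p. Hence $n(\delta_0\wedge\tau)\gg\log^{3/2}n$, which absorbs the additive errors below. We write $\mathsf B_t=\mathsf B(\hat w_t)$ and $\mathsf B'_t=\mathsf B(\hat w'_t)$.

### E.2 Separation along one run

We claim that, for $s<t$,

$$\angle(\hat w_t,\hat w_s)^2\ge c_1\tau(t-s),\tag{21}$$

and likewise for the second run. Explore $\mathsf B_0,\mathsf B_1,\dots$, and assume (21) up to time $t$. For $s\le t$, Lemma E.2 gives

$$\mu\Big(\mathsf L(\hat w_s)\cap\mathsf B_t\setminus\bigcup_{r<t}\mathsf B_r\Big)\ge\tau\Big(1-C\sqrt\gamma-\sum_{r<t}\frac{C\tau}{\sqrt{c_1\tau(t-r)}}\Big)\ge\frac\tau2,$$

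because the sum is at most $C\sqrt{\gamma/c_1}$.

By Lemma E.3, each round from $s$ to $t$ therefore adds at least $cn\tau$ samples of $\mathsf L(\hat w_s)$ to $S_{t+1}\setminus S_s$. Lemma E.1 yields (21) at time $t+1$, with a constant that does not depend on $c_1$. We take $c_1$ to be this constant, and then choose $\gamma_0$.

### E.3 Lower bound

Explore all the bands of the second run first, and then those of the first run. Let $\vartheta_t=\min_{s\le T}\angle(\hat w_t,\hat w'_s)$, attained at $s^*$. The triangle inequality and (21) give

$$\angle(\hat w_t,\hat w'_r)\ge\tfrac12\angle(\hat w'_{s^*},\hat w'_r)\ge\tfrac12\sqrt{c_1\tau|r-s^*|}.$$

For $s\le T$, define

$$\mathcal R_{t,s}=\mathsf L(\hat w'_s)\cap\mathsf B_t\setminus\Big(\bigcup_{r<t}\mathsf B_r\cup\bigcup_{r\le T}\mathsf B'_r\Big).$$

Apply Lemma E.2 with $\mathcal D=\mathsf B_t\setminus\mathsf B'_{s^*}$, and sum over the other bands as in Section E.2. This gives

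$$\mu(\mathcal R_{t,s})\ge(c-C\sqrt\gamma)(\vartheta_t\wedge\tau).$$

The sets $\mathcal R_{0,s},\dots,\mathcal R_{t,s}$ are disjoint, and their pool samples belong to $S_{t+1}\setminus S'_T$. Apply Lemmas E.3 and E.1 for each $s$, and take the minimum over $s$:

$$\vartheta_{t+1}^2\ge c\sum_{r\le t}(\vartheta_r\wedge\tau).\tag{22}$$

This holds as long as $\vartheta_0,\dots,\vartheta_t$ are at least a constant multiple of $\delta_0\wedge\tau$.

Since $\delta_0=o(\sqrt\tau)$, (21) shows that $s^*=0$ when $t=0$. So $\vartheta_0\ge c\delta_0$. By induction, (22) gives $\vartheta_t\ge c_2(\delta_0^{2^{-t}}\wedge\tau)$ for a small constant $c_2$. Inserting this back into (22) gives $\vartheta_t^2\ge c\Sigma_t$. By Lemma E.1, both $\delta_t^2$ and $|S_t\triangle S'_t|/n$ are at least $c\Sigma_t$.

The count also gives $|S_t\setminus S'_T|\ge cn\Sigma_t$. The argument is symmetric in the two runs, so $|S'_t\setminus S_T|\ge cn\Sigma_t$ as well.

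### E.4 Upper bound

Explore in the order $\mathsf B_0,\mathsf B'_0,\mathsf B_1,\mathsf B'_1,\dots$. A sample can enter the symmetric difference at round $r$ only if it is undiscovered and lies in $\mathsf B_r\triangle\mathsf B'_r$. Lemmas E.1–E.3 give

$$\delta_t^2\le\frac Cn|S_t\triangle S'_t|\le C_1\Big(\delta_0\wedge\tau+\sum_{r<t}\delta_r\wedge\tau\Big).$$

Next, $\Sigma_t\le2\delta_0^{2^{-(t-1)}}$. If this power of $\delta_0$ is at most $1/2$, the sum is dominated by a geometric series. Otherwise, use $\Sigma_t\le\gamma\le1$.

Suppose $\delta_r\le C_2\delta_0^{2^{-r}}$ for all $r<t$, with $C_2=\max(1,4C_1)$. The right side of the display is then at most

$$2C_1C_2\Sigma_t\le C_2^2\,\delta_0^{2^{-(t-1)}}.$$

This closes the induction and proves both upper bounds.

### E.5 Evaluation of $\Sigma_T$

Let $t_n=\log_2\log n$. Since $n^{-1}\le\delta_0\le n^{-1/3}$,

$$\exp(-2^{t_n-r})\le\delta_0^{2^{-r}}\le\exp(-2^{t_n-r}/3).$$

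The terms of $\Sigma_T$ with $r\ge t_n$ equal $\tau$, and those with $r\le t_n-\sqrt{t_n}$ sum to $o(1)$. There are at most $\sqrt{t_n}+1$ other terms. They occur only if $T\ge t_n-\sqrt{t_n}$, and then contribute $O(t_n^{-1/2})$. Hence $\Sigma_T=\gamma(1-t_n/T)_++o(1)$. ∎
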